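# On the Price of Convexity in Block Cholesky Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The block Cholesky decomposition models an inverse covariance matrix whose variables form ordered groups, with no ordering inside a group. Unlike the unordered and fully ordered cases, it has no general convex formulation that keeps its zeros. We ask how many parameters must be added to a sparse block Cholesky model before some parametrization, of any form, makes the negative log-likelihood convex. For two groups with an unrestricted residual covariance, the answer is exactly the minimum chain completion number of the regression pattern. The same number is needed merely to make the maximum likelihood estimate unique. Thus nothing is cheaper than ordering the responses and accepting the Cholesky fill-in. For any number of unrestricted groups, this construction is optimal among groupwise methods, and its dimension is optimal among all methods up to a constant factor. With a sparse residual precision matrix, a model with $2p-1$ parameters can require order $p^2$. For parametrizations $\Omega=L'L$, we find the exact answer for every pattern.

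## 1 Introduction

Sparse models for an inverse covariance matrix $\Omega$ are most useful when they can be fitted by convex optimization, since the fit then does not depend on a starting value. Whether this is possible depends on what is known about the ordering of the variables.

The two extreme cases are both convex. With no ordering, zeros are placed in $\Omega$, and the Gaussian negative log-likelihood is convex in $\Omega$ (Yuan and Lin, 2007). With a full ordering, zeros are placed in the factor $T$ of the modified Cholesky decomposition $\Omega=T'D^{-1}T$ (Pourahmadi, 1999). The matrix $L=D^{-1/2}T$ then has the same zeros, and the objective is convex in $L$ (Yu and Bien, 2017; Khare et al., 2019).

Kang, Lian and Deng (2023) treat the intermediate case of ordered groups by a block Cholesky decomposition (BCD), in which $T$ is block triangular and $D$ is block diagonal. Their objective is only biconvex. Their first open direction is to restore convexity by carrying the partial ordering over to the classical Cholesky factor. One obstacle is known. Each block row of a sparse BCD is a system of seemingly unrelated regressions (Zellner, 1962), whose likelihood can be multimodal (Drton and Richardson, 2004).

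Convexity can always be restored by giving up some of the zeros, and the existing devices are of two kinds. The first passes to the natural parameters of each multivariate regression (Zhu, 2020; Zhao and Feng, 2026). The second orders the variables inside each group and uses a triangular factor. Both can add many parameters. It is conceivable that a curved model, or one whose few extra parameters each affect many entries, does far better.

In this work, we study the smallest number of parameters that must be added, with no restriction on the form of the parametrization. For a multivariate regression with unrestricted residual covariance, we show that the second device with the best ordering is exactly optimal. The proof applies the Borsuk–Ulam theorem to find, for any smaller model, data on which it fails. We then treat many groups, show that the price can be quadratic in the size of the model, and determine exactly what the classical Cholesky route can achieve. We know of no earlier lower bounds of this kind that grow with the model.

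Section 2 defines the problem and relates it to earlier work. Section 3 states the theorems, Section 4 evaluates them on two designs, and Section 5 lists what remains open. The Appendix contains the proofs.

## 2 The Proposed Framework

### 2.1 Block Cholesky Models with a Given Pattern

Partition the variables $1,\dots,p$ into ordered groups $B_1,\dots,B_M$. A *pattern* consists of *arrows* $z\to u$, with $z$ in an earlier group than $u$, and *lines* $u-v$, with $u\ne v$ in the same group. Its model is

$$\mathcal M=\{(I-A)'D^{-1}(I-A)\},$$

where $A_{uz}=0$ unless $z\to u$, and $D^{-1}$ is positive definite with off-diagonal entries only on lines. These are the models among which the penalized BCD selects. They are also the Gaussian chain graph models of Andersson, Madigan and Perlman (2001). The dimension of $\mathcal M$ is

$$d_0=p+\#\text{arrows}+\#\text{lines}.$$

Write $\mathrm{pa}(u)=\{z:z\to u\}$, and call $u$ a *child* of each $z\in\mathrm{pa}(u)$. Let $A_j$ and $D_j$ be the coefficient matrix and residual covariance of group $j$. The group is *complete* if all its pairs are lines, so that $D_j$ is unrestricted.

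For a sample covariance matrix $S$, the negative log-likelihood is, up to constants,

$$\ell(\Omega;S)=\operatorname{tr}(S\Omega)-\log|\Omega|.$$

It is a sum of $M$ terms, the $j$th of which involves only $(A_j,D_j)$.

### 2.2 Enlargements

A *convex enlargement* of $\mathcal M$ with $d$ parameters is a map $\theta\mapsto\Omega(\theta)\succ0$ on a convex set $K\subseteq\mathbb R^d$ with two properties. Its image contains $\mathcal M$, and $\theta\mapsto\ell(\Omega(\theta);S)$ is convex for every $S\succ0$. We assume neither smoothness nor injectivity. Taking $S=I+tvv'$ with $t\to\infty$, and $S=tI$ with $t\to0$, shows that the convexity requirement is equivalent to

$$v'\Omega(\theta)v\ \text{ is convex for every } v,\qquad \log|\Omega(\theta)|\ \text{ is concave}.\tag{2.1}$$

Requiring convexity for all samples of any one size $n\ge1$ leads to the same condition.

A *unique-MLE enlargement* with $d$ parameters is a $d$-dimensional $C^1$ submanifold $\mathcal M^+\supseteq\mathcal M$, without boundary and closed in the positive definite cone, on which $\ell(\cdot;S)$ has exactly one global minimizer for every $S\succ0$. A minimizer always exists because the sublevel sets of $\ell$ are compact.

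Let $d_c$ and $d_u$ be the least numbers of parameters of these two kinds of enlargement. We call $d_c-d_0$ the *price of convexity*.

Two subclasses of convex enlargements are of special interest.

- An enlargement is *groupwise* if $K=K_1\times\dots\times K_M$ and the block Cholesky factors $(A_j,D_j)$ of $\Omega(\theta)$ depend only on $\theta_j$. The regressions can then still be fitted separately.
- It is a *square-root enlargement* if $K$ is a convex set of $r\times p$ matrices, for any $r\ge p$, and $\Omega(L)=L'L$. No triangular shape is assumed. Let $d_s$ be the least dimension of such a set $K$.

The benchmark is the following construction. Let $B_j$ be complete, let $\pi$ be an ordering of it, and put

$$\mathrm{pa}_\pi(u)=\bigcup_{v\le_\pi u}\mathrm{pa}(v),\qquad \phi_j=\min_\pi\sum_{u\in B_j}|\mathrm{pa}_\pi(u)\setminus\mathrm{pa}(u)|.\tag{2.2}$$

Thus $\phi_j$ is the least number of new arrows that make the parent sets in $B_j$ nested. It is known as the minimum chain completion number (Yannakakis, 1981).

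For an optimal $\pi$, write $D_j^{-1}=R_j'R_j$, where $R_j$ is lower triangular with positive diagonal. Row $u$ of $G_j=-R_jA_j$ is supported on $\mathrm{pa}_\pi(u)$. Let all these entries of $G_j$ vary freely, which adds $\phi_j$ parameters. With $L_j=(G_j,R_j,0)$, the $j$th term of $\ell$ becomes

$$\operatorname{tr}(L_jSL_j')-2\sum_{u\in B_j}\log (R_j)_{uu},$$

which is strictly convex. If $B_1$ is not complete, keep $D_1^{-1}$ as its parameter. We call this the *nested enlargement*. It is also a unique-MLE enlargement, since it is defined by zeros in global smooth coordinates for the positive definite cone.

### 2.3 Comparison and Connection with Earlier Results

The nested enlargement is not new. Regressions with nested predictor sets have a single stationary point (Andersson and Perlman, 1994; see Drton, 2006, Section 5.2), and the convex parametrization above is that of Khare et al. (2019). The natural parameters $(D_j^{-1},D_j^{-1}A_j)$ give another convex enlargement, valid for every pattern. It adds at most $\Delta$ parameters per arrow when each variable lies on at most $\Delta$ lines. Our contribution is the lower bounds.

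Drton, Andersson and Perlman (2006) obtain a unimodal likelihood by shrinking the model through independence restrictions, whereas we keep all its distributions. Evans (2020) gives local geometric obstructions to convex model selection. Our question is closer in spirit to that of the smallest lift of a convex set (Fawzi et al., 2022).

The first step of our proofs adapts an idea from the theory of convex surrogate losses: a convex problem in few variables has the same solution on a large affine family of data (Ramaswamy and Agarwal, 2016; Finocchiaro, Frongillo and Waggoner, 2021). For a Gaussian model, that family is the log-normal spectrahedron of Alexandr and Hoşten (2022). The passage from a unique global optimum to the same property parallels the theory of Chebyshev sets (Bauschke et al., 2009). The main new step is an exact bound on the dimension of such a family for a BCD model.

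## 3 Theoretical Properties

Our main result determines the price for one multivariate regression.

**Theorem 1.** *Let $M=2$ and let $B_2$ be complete. The arrows, and the lines in $B_1$, are arbitrary. Then*

$$d_c=d_u=d_0+\phi_2.$$

The next result covers any number of groups.

**Theorem 2.** *Let all groups be complete, and put $\phi=\sum_j\phi_j$.*

*(a) The smallest groupwise convex enlargement has exactly $d_0+\phi$ parameters.*

*(b) Both $d_c$ and $d_u$ lie between $(d_0+\phi)/30$ and $d_0+\phi$.*

*(c) If each group has parents only in the $b$ preceding groups, then $d_c$ and $d_u$ are at least $d_0+\phi/(b+1)$.*

When $D^{-1}$ is sparse too, the price can have the order of the saturated model.

**Theorem 3.** *Let $p=2k\ge4$. Let $B_1$ consist of $k-1$ variables, and $B_2$ of a hub $c$ and $k$ leaves. Take the arrows $z\to c$ for all $z\in B_1$, the lines $c-u$ for all leaves $u$, and nothing else. Then $d_0=2p-1$, and both $d_c$ and $d_u$ lie between*

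$$d_0+\frac1{34}\binom k2\qquad\text{and}\qquad d_0+\binom k2.$$

For the last theorem, let $\pi$ order all $p$ variables. Each $\Omega$ has a unique factorization $L'L$ with $L$ lower triangular in the order $\pi$ and with positive diagonal. Let $c_\pi$ be the number of positions at which this factor is nonzero for some $\Omega\in\mathcal M$.

**Theorem 4.** *For every pattern, $d_s=\min_\pi c_\pi$. If all groups are complete, this equals $d_0+\phi$.*

We make three remarks.

First, the BCD is designed to avoid ordering the variables inside a group. Theorem 1 shows that such an ordering already gives the cheapest way of removing the nonconvexity. Since minimum chain completion is NP-hard (Yannakakis, 1981), computing $d_c$ or $d_u$ is NP-hard.

Second, the added parameters have a statistical cost. For fixed $p$ and a smooth model of dimension $d$ containing the truth, standard likelihood theory gives

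$$n\{\operatorname{tr}(\Omega^{-1}\hat\Omega)-\log|\Omega^{-1}\hat\Omega|-p\}\Rightarrow\chi^2_d$$

for the maximum likelihood estimate $\hat\Omega$. In Theorem 3, every smooth unique-MLE enlargement therefore multiplies the mean of this limit by a factor of order $p$.

Third, Theorem 4 gives the limit of the route suggested by Kang, Lian and Deng. One could use block triangular factors with symmetric diagonal blocks, rectangular factors, or factors with tied entries. If the objective is convex and a given pattern is represented, none of these uses fewer parameters than the ordinary Cholesky factor in the best full ordering.

## 4 Case Studies

The following are exact calculations from the theorems.

### 4.1 A Multi-Stage Process

Suppose $q$ variables are measured at each of $M$ stages. Each variable has its own previous value as its only parent, and the groups are complete. Every ordering in (2.2) has the same cost, so $\phi_j=\binom q2$ for $j\ge2$.

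The Covid-19 data of Kang, Lian and Deng have $M=37$ and $q=4$. With this pattern the model has 514 parameters. The best groupwise or square-root enlargement adds exactly 216, and every convex enlargement adds at least 108.

### 4.2 A Balanced Sparse Regression

Take $m$ independent predictors and a complete group of $q$ responses. Each predictor has $r$ children, and every $r$-subset of the responses occurs equally often as a set of children. In any ordering, the first child is preceded on average by $(q-r)/(r+1)$ responses. Hence

$$d_c-d_0=d_u-d_0=\frac{r}{r+1}\,m(q-r).$$

The model imposes $m(q-r)$ zero coefficients, and the best enlargement retains only a fraction $1/(r+1)$ of them. For $r=1$ and $m=q^2$, the model has at most $3p$ parameters and the price is asymptotic to $p^{3/2}/2$.

## 5 Discussion

We have measured the nonconvexity of a block Cholesky model by the number of parameters needed to remove it. For a regression with unrestricted residual covariance, that number is the minimum Cholesky fill-in.

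Two questions remain open. First, for three or more complete groups, we have not shown that $d_c=d_0+\phi$. An enlargement that couples the regressions might save parameters within the limits of Theorem 2. Second, for a general sparse $D^{-1}$ we determine $d_s$ but not $d_c$. A natural candidate is the cheapest enlargement obtained by regrouping the variables and using natural parameters in each group.

Our bounds concern the Gaussian likelihood. They do not restrict two-step estimators or other losses, and they are not lower bounds on running time.

## Appendix

We prove four lemmas and then the theorems. Two classical facts are used.

- *Borsuk–Ulam theorem.* A continuous odd map into $\mathbb R^f$ from the unit sphere of a normed space of finite dimension greater than $f$ has a zero.
- *Invariance of domain.* A continuous injection between topological manifolds of equal dimension, without boundary, is an open map.

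Write $\langle U,V\rangle=\operatorname{tr}(U'V)$, and let $\|\cdot\|$ be the spectral norm. Let $e_i$ be the coordinate vectors, and put $E_{ik}=e_ie_k'+e_ke_i'$ for $i\ne k$. Let $\mathcal T_0$ be the space of symmetric matrices supported on the diagonal, the arrows and the lines. Its dimension is $d_0$.

**Lemma 1.** *Suppose $\mathcal M$ has a convex or a unique-MLE enlargement with $d$ parameters. Then there is a linear space $\mathcal T\supseteq\mathcal T_0$ of symmetric matrices, with $\dim\mathcal T\le d$, such that*

$$\ell(\Omega;I+N)\ge\ell(I;I+N)\tag{A.1}$$

*for every $\Omega\in\mathcal M$ and every symmetric $N\perp\mathcal T$ with $I+N\succeq0$.*

*Proof.* Consider first a convex enlargement, and choose $\theta_0$ with $\Omega(\theta_0)=I$. For $h$ in the convex cone generated by $K-\theta_0$ and for small $t>0$, put

$$Q_t(h)=\frac{\Omega(\theta_0+th)-I}{t},\qquad q_t(h)=\frac{\log|\Omega(\theta_0+th)|}{t}.$$

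As $t\downarrow0$, (2.1) shows that $Q_t(h)$ decreases in the semidefinite order and $q_t(h)$ increases. Also $q_t(h)\le\operatorname{tr}Q_t(h)$. Hence $Q_t(h)$ has a finite limit $J(h)$, and $q_t(h)\to\operatorname{tr}J(h)$.

The map $J$ is positively homogeneous. By the first part of (2.1), the matrix $J(h_1)+J(h_2)-J(h_1+h_2)$ is positive semidefinite. By the second part, its trace is at most zero. It therefore vanishes, so $J$ extends to a linear map on the span of the cone. Let $\mathcal T$ be its range.

For $\Omega=\Omega(\theta)$ and $h=\theta-\theta_0$, monotonicity gives $\Omega-I\succeq J(h)$ and $\log|\Omega|\le\operatorname{tr}J(h)$. For $N$ as in the statement,

$$\langle I+N,\Omega-I\rangle\ge\langle I+N,J(h)\rangle=\operatorname{tr}J(h)\ge\log|\Omega|,$$

which is (A.1).

Now consider a unique-MLE enlargement $\mathcal M^+$ with minimizer $\hat\Omega(S)$. If $S_k\to S\succ0$, the matrices $\hat\Omega(S_k)$ stay in a compact subset of $\mathcal M^+$, and each limit point minimizes $\ell(\cdot;S)$. Thus $\hat\Omega$ is continuous. Since $\hat\Omega(\Omega^{-1})=\Omega$ for $\Omega\in\mathcal M^+$, it is also onto, so $\mathcal M^+$ is connected. Put

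$$\mathcal E=\{(\Omega,S):\ \Omega\in\mathcal M^+,\ S\succ0,\ S-\Omega^{-1}\text{ is normal to }\mathcal M^+\text{ at }\Omega\}.$$

This set is homeomorphic to an open subset of the normal bundle, so it is a topological manifold of dimension $p(p+1)/2$. It is connected, because its fiber over $\Omega$ is convex and contains $\Omega^{-1}$.

The gradient of $\ell$ is $S-\Omega^{-1}$, so $S\mapsto(\hat\Omega(S),S)$ is a continuous injection into $\mathcal E$. Its image is open by invariance of domain. The image is also closed, being defined by the equation $\Omega=\hat\Omega(S)$. Hence it is all of $\mathcal E$. Take $\mathcal T$ to be the tangent space at $I$. Then (A.1) holds when $I+N\succ0$, and by continuity when $I+N\succeq0$.

In either case, every $H\in\mathcal T_0$ is the velocity at $I$ of a smooth curve in $\mathcal M$. For small $N\perp\mathcal T$, differentiating (A.1) along that curve gives $\langle N,H\rangle=0$. Hence $\mathcal T_0\subseteq\mathcal T$. ∎

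From now on $\mathcal T$ denotes the space in Lemma 1. The difficulty is that it need not be spanned by coordinate matrices. The next lemma converts a combinatorial quantity into a dimension to which the Borsuk–Ulam theorem applies.

**Lemma 2.** *Let the arcs of a finite directed graph be split into sets $E$ and $F$, with $E$ acyclic. Let $f$ be the largest size of a set $F_0\subseteq F$ for which $E\cup F_0$ is acyclic. There is a continuous odd map $\psi:\mathbb R^F\to\mathbb R^f$ such that, whenever $\psi(Z)=0$, every arc in $\operatorname{supp}Z$ lies on a directed cycle in $E\cup\operatorname{supp}Z$.*

*Proof.* For $a\in F$, define

$$\beta_a(Z)=\max_{C\ni a}\ \min_{a'\in C\cap F}|Z_{a'}|,\qquad \eta_a(Z)=\operatorname{sign}(Z_a)\{|Z_a|-\beta_a(Z)\}.$$

The maximum is over the directed cycles $C$ through $a$, and is zero if there are none. Since $\beta_a$ is continuous and even, with $0\le\beta_a\le|Z_a|$, the map $\eta$ is continuous and odd.

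On any cycle, an arc $a\in F$ with the smallest $|Z_a|$ has $\eta_a(Z)=0$. So $E\cup\operatorname{supp}\eta(Z)$ is acyclic, and $\eta(Z)$ has at most $f$ nonzero entries.

Let $V$ be an $f\times|F|$ Vandermonde matrix with distinct nodes, and put $\psi=V\eta$. Any $f$ columns of $V$ are independent, so $\psi(Z)=0$ forces $\eta(Z)=0$. Then $\beta_a(Z)>0$ whenever $Z_a\ne0$, which is the claim. ∎

For a group $B_j$, put

$$P_j=\bigcup_{u\in B_j}\mathrm{pa}(u),\qquad F_j=\{(u,z)\in B_j\times P_j:\ z\notin\mathrm{pa}(u)\}.$$

The following lemma is the core of the argument. Its use of a smooth approximation to a norm before applying Borsuk–Ulam is familiar from the theory of widths (Pinkus, 1985).

**Lemma 3.** *Let $\mathcal J$ index complete groups for which the sets $B_j\cup P_j$ are pairwise disjoint, and let $F=\bigcup_{j\in\mathcal J}F_j$. Let $\mathcal N$ be the space of symmetric matrices that are orthogonal to $\mathcal T$ and supported on $F$ and its transpose. Then*

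$$\dim\mathcal N\le|F|-\sum_{j\in\mathcal J}\phi_j,\qquad\text{and hence}\qquad\dim\mathcal T\ge d_0+\sum_{j\in\mathcal J}\phi_j.$$

*Proof.* Matrices supported on $F$ and its transpose are orthogonal to $\mathcal T_0$. So $\dim\mathcal N\ge|F|-(\dim\mathcal T-d_0)$, and the second inequality follows from the first.

*Step 1: the directed graph.* Let $E$ consist of the arrows $z\to u$ into the groups indexed by $\mathcal J$. Regard each $(u,z)\in F$ as an arc $u\to z$, and take $f$ and $\psi$ from Lemma 2.

If $E\cup F_0$ is acyclic, a topological order induces an ordering $\pi$ of each of these groups. For $(u,z)\in F_0$, all children of $z$ in the group of $u$ come after $u$, so $z\notin\mathrm{pa}_\pi(u)$. By (2.2), $|F_j\setminus F_0|\ge\phi_j$. Thus $f\le|F|-\sum_{j\in\mathcal J}\phi_j$, and it suffices to show that $\dim\mathcal N\le f$. Suppose instead that $\dim\mathcal N>f$.

*Step 2: the topological argument.* Identify $N\in\mathcal N$ with its submatrix $W$ having rows $\bigcup_{j\in\mathcal J}B_j$ and columns $\bigcup_{j\in\mathcal J}P_j$. These two index sets are disjoint, so $\|N\|=\|W\|$. The matrix $W$ is block diagonal, with blocks $B_j\times P_j$.

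Apply $\psi$ to a matrix of this shape through its entries in $F$. For every integer $k\ge1$, the map $W\mapsto\psi(W(W'W)^k)$ is continuous and odd. Hence there is $W_k\in\mathcal N$ with

$$\|W_k\|=1,\qquad\psi(Z_k)=0,\qquad\text{where } Z_k=W_k(W_k'W_k)^k.$$

Here $\|Z_k\|=1$ and $W_k'Z_k$ is symmetric. The singular value decomposition also gives

$$\|Z_k-W_kW_k'Z_k\|\le\max_{0\le s\le1}s^{2k+1}(1-s^2)\le\frac1{k+1}.$$

A convergent subsequence yields $W\in\mathcal N$ and a block diagonal $Z$ such that

$$\|W\|=\|Z\|=1,\qquad WW'Z=Z,\qquad W'Z=Z'W,\qquad\psi(Z)=0.\tag{A.2}$$

*Step 3: a perfectly fitted combination of responses.* Choose $j$ for which the block $Z_j$ of $Z$ is nonzero, and let $U\subseteq B_j$ index its nonzero rows.

Every $z$ indexing a nonzero column of $Z_j$ has a child in $U$. To see this, take $u$ with $Z_{uz}\ne0$. If $z\to u$, then $u$ is such a child. Otherwise $(u,z)\in F$, and the cycle supplied by Lemma 2 continues as $u\to z\to u'\to z'$ with $Z_{u'z'}\ne0$. Then $u'$ is such a child.

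Choose $x$ supported on $P_j$ so that $y=Zx$ has support exactly $U$; a generic $x$ will do. Put $v=W'y$. By (A.2), $Wv=y$ and $v=Z'Wx$. So $v$ is supported on the nonzero columns of $Z_j$.

For each such column $z$, pick a child $u(z)\in U$ and set $A_{u(z),z}=v_z/y_{u(z)}$. Set all other entries of $A$ to zero. This matrix respects the pattern and satisfies $A'y=v$, where $y$ and $v$ are extended by zeros to $\mathbb R^p$.

*Step 4: the contradiction.* Let $N$ be the symmetric matrix corresponding to $W$, and put $S=I+N\succeq0$. We have $Ny=v$ and $Nv=y$, so $S(y-v)=0$. Since $B_j$ is complete, the matrices

$$\Omega_t=(I-A)'(I+tyy')(I-A)=\Omega_0+t(y-v)(y-v)'$$

belong to $\mathcal M$ for all $t\ge0$. But

$$\ell(\Omega_t;S)=\operatorname{tr}(S\Omega_0)-\log(1+t\,y'y)\to-\infty,$$

contrary to (A.1). ∎

For overlapping regressions and incomplete groups we use a quantitative argument. Let $\Pi$ be the orthogonal projection onto $\mathcal T$, and put $\tau_{ik}=\|\Pi E_{ik}\|_F^2/2$. Since $\mathcal T_0\subseteq\mathcal T$, we have $\tau_{ik}=1$ on arrows and lines. Taking the trace of $\Pi$ gives

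$$\sum_{i<k}\tau_{ik}=\dim\mathcal T-p.\tag{A.3}$$

**Lemma 4.**

*(a) If $z\to u$, $z'\to v$ and $u-v$, then $\tau_{zv}+\tau_{z'u}\ge1/15$.*

*(b) If $z\to c$, $c-u$ and $c-v$ with $u\ne v$, then $\tau_{zu}+\tau_{zv}+\tau_{uv}\ge1/34$.*

*Proof.* In (a) we may assume $z\ne z'$, since otherwise $\tau_{zv}=1$.

Let $N\perp\mathcal T$ with $I+N\succeq0$. In particular, $N$ has zero diagonal. Let $H$ be symmetric and supported on lines, and let $A$ be supported on arrows with $A'A$ diagonal. For small $t$, the model contains

$$\begin{aligned}\Omega_t&=(I-tA)'(I+tH)(I-tA)\\&=I+t(H-A-A')+t^2(A'A-A'H-HA)+O(t^3).\end{aligned}$$

Here $\log|\Omega_t|=-t^2\|H\|_F^2/2+O(t^3)$ and $\operatorname{tr}(HA)=0$. The first-order terms in (A.1) vanish, and the second-order terms give

$$2\langle N,HA\rangle\le\|A\|_F^2+\tfrac12\|H\|_F^2.$$

Let $s_1,s_2\in\{\pm1\}$. In case (a), take $A=s_1e_ue_z'+s_2e_ve_{z'}'$ and $H=\sqrt2E_{uv}$. In case (b), take $A=\sqrt2e_ce_z'$ and $H=s_1E_{cu}+s_2E_{cv}$. We obtain, respectively,

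$$s_1N_{zv}+s_2N_{z'u}\le\sqrt2,\qquad s_1N_{zu}+s_2N_{zv}\le\sqrt2.\tag{A.4}$$

In the two cases, define respectively

$$N_0=s_1E_{zv}+s_2E_{z'u},\qquad N_0=s_1E_{zu}+s_2E_{zv}+s_1s_2E_{uv}.$$

Both satisfy $I+N_0\succeq0$. Let $\tau$ be the sum to be bounded. The average of $\|\Pi N_0\|_F^2$ over the four choices of signs is $2\tau$, so for some choice $\delta=\|\Pi N_0\|_F\le\sqrt{2\tau}$. The matrix $N=(N_0-\Pi N_0)/(1+\delta)$ is orthogonal to $\mathcal T$ and satisfies $I+N\succeq0$.

In case (a), the left side of (A.4) equals $\langle N,N_0\rangle/2=(2-\delta^2/2)/(1+\delta)$. If $\tau<1/15$, this exceeds $1.9333/1.3652>\sqrt2$, a contradiction.

In case (b), the absolute values of the $(z,u)$ and $(z,v)$ entries of $\Pi N_0$ sum to at most $\delta$. So (A.4) gives $(2-\delta)/(1+\delta)\le\sqrt2$, that is, $\delta\ge3\sqrt2-4$. Hence $\tau\ge17-12\sqrt2>1/34$. ∎

**Proof of Theorem 1.** The nested enlargement gives the upper bounds. Lemmas 1 and 3 with $\mathcal J=\{2\}$ give the lower bounds. ∎

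**Proof of Theorem 2.** The nested enlargement is groupwise and gives all the upper bounds.

For (a), fix a groupwise convex enlargement and $j\ge2$. Holding the other parameters fixed shows that the $j$th term of $\ell$ is convex in $\theta_j$. Delete the later groups, and merge the earlier groups into one complete group, parametrized by its own precision matrix. Together with $\theta_j$, this gives a convex enlargement of a two-group model. By Theorem 1, $\theta_j$ has at least $\phi_j$ more components than $(A_j,D_j)$ has free entries. By Lemma 1 applied to $B_1$ alone, $\theta_1$ has at least as many components as $D_1$ has free entries. Summing over $j$ proves (a).

For (b), we rank the variables of each group by a weighted score, as is done for tournaments (Coppersmith, Fleischer and Rudra, 2010). For $u,v\in B_j$, put

$$w(u,v)=\min_{z\in\mathrm{pa}(u)}\tau_{zv},\qquad\kappa(u)=\sum_{v\in B_j}w(u,v),$$

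where an empty minimum equals 1. Then $w(u,u)=1$, and Lemma 4(a) gives $w(u,v)+w(v,u)\ge1/15$ for $u\ne v$.

Let $\pi$ order $B_j$ by decreasing $\kappa$. If $u$ is $i$th from the end, summing $\kappa$ over the last $i$ variables gives

$$i\,\kappa(u)\ge i+\frac1{15}\binom i2\ge\frac{i^2}{30}.$$

Suppose this $u$ is the first child in $B_j$ of a variable $z$. Then $z\in\mathrm{pa}_\pi(v)$ for exactly $i$ variables $v\in B_j$, and

$$i\le30\,\kappa(u)\le30\sum_{v\in B_j}\tau_{zv}.$$

Summed over $z\in P_j$ and over $j$, the left side is at least $\#\text{arrows}+\phi$. Every line has $\tau=1$, so (A.3) gives

$$d_0+\phi\le p+30(\dim\mathcal T-p)\le30\dim\mathcal T.$$

For (c), the sets $B_j\cup P_j$ are pairwise disjoint when $j$ runs through one residue class modulo $b+1$. Apply Lemma 3 to the class with the largest sum of the $\phi_j$. ∎

**Proof of Theorem 3.** There are $k-1$ arrows and $k$ lines, so $d_0=2p-1$.

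Sum Lemma 4(b) over all $z\in B_1$ and all pairs of leaves. Each $\tau_{zu}$ and each $\tau_{uv}$ occurs $k-1$ times, and none of these pairs is an arrow or a line. By (A.3),

$$(k-1)(\dim\mathcal T-d_0)\ge\frac{k-1}{34}\binom k2.$$

For the upper bound, order $B_1$ first, the leaves next, and the hub last. Under $\mathcal M$, the variables of $B_1$ are mutually independent and independent of the leaves. The triangular factor is therefore supported on the diagonal, the pairs of leaves and the last row. These are $d_0+\binom k2$ positions. Letting them vary freely, with positive diagonal, gives an enlargement of both kinds as in Section 2.2. ∎

**Proof of Theorem 4.** The triangular matrices with positive diagonal that are supported on the positions counted by $c_\pi$ form a square-root enlargement. Hence $d_s\le\min_\pi c_\pi$.

Conversely, let $K$ be a square-root enlargement, and put $g(L)=|L'L|^{1/2}$. Call $L$ a *root* of $L'L$. Call a closed convex cone of $r\times p$ matrices *admissible* if $g$ is log-concave on it, with zero values allowed, and it contains a root of every $\Omega\in\mathcal M$.

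Since $tI\in\mathcal M$ for all $t>0$, the closure $\bar K$ contains $0$. The sets $t\bar K$ therefore increase with $t$. By (2.1) and the homogeneity of $g$, the closure of their union is an admissible cone $C$ with $\dim C=\dim K$.

*Step 1: separating the columns.* Fix $i$ and write $L=(w,V)$, where $w$ is column $i$. Let $C'$ be the closure of the projection of $C$ onto that column, and let $C''=\{V:(0,V)\in C\}$. By the rank–nullity theorem, $\dim(C'\times C'')\le\dim C$. We show that $C'\times C''$ is admissible.

If $(w,V_0)\in C$ and $V\in C''$, then $(\varepsilon w,V+\varepsilon V_0)\in C$, and

$$\varepsilon^{-1}g(\varepsilon w,V+\varepsilon V_0)\to g(w,V)\qquad(\varepsilon\downarrow0).$$

This construction respects convex combinations, so log-concavity passes to $C'\times C''$.

The model is invariant under $\Omega\mapsto\Lambda\Omega\Lambda$ for every nonsingular diagonal $\Lambda$. Given $\Omega\in\mathcal M$, multiply its $i$th row and column by $\varepsilon$, and take a root $(\varepsilon w_\varepsilon,V_\varepsilon)\in C$ of the result. Then $(w_\varepsilon,V_\varepsilon)$ is a root of $\Omega$, so these matrices are bounded. Any limit point as $\varepsilon\downarrow0$ is a root of $\Omega$ in $C'\times C''$.

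This operation preserves columns that have already been separated. Applying it for $i=1,\dots,p$, we may assume that $C=C_1\times\dots\times C_p$, with one cone for each column and $\dim C\le\dim K$.

*Step 2: removing the extra rows.* After an orthogonal transformation of $\mathbb R^r$, a root of $I$ in $C$ is $(e_1,\dots,e_p)$. Replacing its column $i$ by $w\in C_i$ gives $g$ the value

$$\gamma(w)=\Big(w_i^2+\sum_{k>p}w_k^2\Big)^{1/2}.$$

If $\gamma(w)=1$, log-concavity gives $\gamma((w+e_i)/2)\ge1$. Strict convexity of the Euclidean ball then forces $w_i=1$ and $w_k=0$ for $k>p$. If $\gamma(w)=0$, all these coordinates vanish. By scaling, we may thus regard the matrices in $C$ as square, with nonnegative diagonal.

*Step 3: finding an ordering.* For $k\ne i$, draw an arc from $i$ to $k$ if some $w\in C_i$ has $w_k\ne0$. Suppose there is a directed cycle, and take a shortest one, $i_1,\dots,i_s$. There are no other arcs among its vertices.

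Choose $w^{(a)}\in C_{i_a}$ with a nonzero entry at the next vertex of the cycle. By adding $e_{i_a}$ and rescaling, we may take its entry at $i_a$ to be 1. Replace column $i_a$ of the identity by $(1-t_a)e_{i_a}+t_aw^{(a)}$, where $t\in[0,1]^s$. The resulting matrix lies in $C$ and is affine in $t$. Its determinant is $1+\rho\,t_1\cdots t_s$ for some $\rho\ne0$.

Fix $t_a=1$ for $a\ge3$. The function $\log|1+\rho t_1t_2|$ has an indefinite Hessian near the origin, which contradicts log-concavity. The graph is therefore acyclic, and all matrices in $C$ are lower triangular in a common ordering $\pi$.

*Step 4: counting.* It follows that $C$ contains the triangular factor, in the order $\pi$, of every $\Omega\in\mathcal M$. The span of these factors contains all diagonal matrices. It is also invariant under $L\mapsto\Lambda L\Lambda$ for diagonal sign matrices $\Lambda$. For $i$ later than $k$, averaging $\Lambda_{ii}\Lambda_{kk}\Lambda L\Lambda$ over all signs isolates the entry $(i,k)$. Thus the span has dimension $c_\pi$, and $\dim K\ge c_\pi$.

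Finally, suppose all groups are complete. The nested enlargement gives $d_s\le d_0+\phi$. For the triangular enlargement with $c_\pi$ parameters, the proof of Lemma 1 has $J(h)=h+h'$. So $\mathcal T$ consists of the symmetric matrices supported on its positions and their transposes. These positions include the diagonal, the arrows and the lines. By Lemma 3 with $\mathcal J=\{j\}$, they also include at least $\phi_j$ pairs from each $F_j$. The sets $F_j$ are disjoint, so $c_\pi\ge d_0+\phi$. ∎
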